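# THE RATE OF CONVERGENCE OF A CLASS OF SYMMETRIZED θ-BOUNDED UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric parts of Liao's $\theta$-bounded rank-one updates violate the secant equation, yet give locally superlinearly convergent methods. We determine how fast these methods can be in dimension $n\ge2$. With exact line searches, the worst-case local error after $k$ steps is $2^{-(1+o(1))k^2/(2n-2)}$. One member of the class differs from BFGS only in its denominators. On a strictly convex quadratic, with exact line searches and any positive definite initial matrix, this member either reaches the minimizer in one step or never reaches it. In the second case its error is at least $2^{-k^2/d-O(k)}$, where $d$ is a Krylov dimension that generically equals $n$. With unit steps, the worst-case local error is $2^{-\Theta(k^2)}$ for each fixed $n$.

**Key words.** Quasi-Newton updates, $\theta$-bounded class, symmetrization, rate of convergence, lower bounds.

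## 1 Introduction

Quasi-Newton updates are usually built to satisfy the secant equation $B_+s=y$, but superlinear convergence needs only an asymptotic form of it [3]. Liao [6] proves local Q-superlinear convergence for a class of $\theta$-bounded rank-one updates, and notes that the proof survives if each new matrix is replaced by its symmetric part. This is the first stage of Powell's symmetrization procedure [9], and it destroys the secant equation. One of the resulting updates is

$$B_+=B+\frac{yy^T-(Bs)(Bs)^T}{(y+Bs)^Ts},\tag{1}$$

which is also the symmetric part of Todd's rank-one update [13]. It preserves positive definiteness and differs from BFGS only in its denominators. We ask how far Liao's result for the symmetrized updates can be strengthened.

On a strictly convex quadratic, rank-one secant methods with unit steps terminate within $2n$ steps when they are well defined (Gay [4]), and BFGS with exact line searches terminates within $n$ steps. We know of no published rate for the symmetrized updates. The argument of [6] yields an error bound $(K/k)^{k/2}$, of the kind proved for classical updates by Rodomanov and Nesterov [12] and Jin and Mokhtari [5]. Upper bounds with $k^2$ in the exponent are known for greedy and random updates, which use Hessian information [7, 11].

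On the negative side, Powell [10] analyzes BFGS and DFP with unit steps on two-dimensional quadratics. Yuan [15], Liu, Li and Wen [8], and Xu and Hu [14] rule out certain Q-order and multistep estimates for classical updates with exact line searches, by building special functions around prescribed runs.

Our lower bounds need no special function, and the first one needs no special starting point. Let $e_k$ be the error after $k$ steps. Under Liao's local assumptions we prove the following.

* With exact line searches on a strictly convex quadratic, every run of (1) that does not stop after one step satisfies $e_k\ge2^{-k^2/d-O(k)}$. Here $2\le d\le n$, and generically $d=n$ (Theorem 3.5). The constant $1/d$ is attained for every even $d$ (Theorem 5.2).
* With exact line searches, for every function and every method of the class, the worst-case local error is $2^{-(1+o(1))k^2/(2n-2)}$ (Theorem 5.4).
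* With unit steps, as in [6], the worst-case local error is $2^{-\Theta(k^2)}$ for fixed $n$. For every function there are starts arbitrarily near the solution with R-order one (Theorems 5.2 and 5.4).

The lower bound for quadratics rests on two exact determinant identities. The upper bounds use a regularized determinant as a potential. Such determinants are a familiar counting device, for example in online learning. Here the determinant has to be restricted to the orthogonal complement of the step.

## 2 The class $\mathcal S$ of symmetrized update methods

We wish to minimize $f:R^n\to R$, where $n\ge2$. Write $g_k=\nabla f(x_k)$.

**Algorithm**

0. Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.
1. If $g_k=0$, stop. Otherwise compute
$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k.$$
2. Update $B_k$, increase $k$ by one, and return to step 1.

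We consider *unit steps*, $\alpha_k=1$, and *exact line searches*.

**Definition 1** The class $\mathcal S$ consists of the methods with

$$B_{k+1}=B_k+\tfrac12\big[(y_k-B_ks_k)z_k^T+z_k(y_k-B_ks_k)^T\big],\qquad z_k=\theta_k\frac{y_k}{y_k^Ts_k}+(1-\theta_k)\frac{B_ks_k}{s_k^TB_ks_k},\tag{2}$$

where either $\{\theta_k\}$ is a given bounded sequence, or $\theta_k=y_k^Ts_k/(y_k+B_ks_k)^Ts_k$. The second choice gives (1), which we call the *SL method* (the symmetrized L method of [6]).

As in [6], we assume that $f$ is twice continuously differentiable near a point $x_*$ with $\nabla f(x_*)=0$, that $J_*=\nabla^2f(x_*)$ is positive definite, and that

$$\|\nabla^2f(x)-J_*\|\le\kappa_0\|x-x_*\|\tag{3}$$

near $x_*$. If $f$ is not quadratic, line searches are confined to a fixed small ball around $x_*$ on which $f$ is strongly convex.

The methods are invariant under affine changes of variables, so **we take $x_*=0$ and $J_*=I$ throughout**. We put

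$$e_k=\|x_k\|,\qquad E_k=B_k-I,$$

with $e_k=0$ after termination. In the original variables, $e_k$ is the $J_*$-norm of the error. A quadratic $f$ now has $\nabla f(x)=x$.

Fix any sufficiently small $\varepsilon,\Delta>0$; how small depends only on $f$ and the bound on $|\theta_k|$. A run is *local* if $0<e_0\le\varepsilon$ and $\|E_0\|_F\le\Delta$. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ are uniform over local runs.

## 3 Lower bounds

We begin with a description of one step. We often drop the index $k$ and write $+$ for $k+1$. Define

$$t=\|B^{-1}g\|,\qquad u=B^{-1}g/t,\qquad r=Eu=au+b\quad(b\perp u),\qquad\beta=1+a,$$

$$\tau=(1-\theta)/\beta,\qquad h=(1-a\tau)/2,\qquad v=u+\tau b.$$

Put $c=a$ for unit steps and $c=0$ for exact line searches, and let $\rho=\|cu+b\|$. With respect to $\operatorname{span}(u)\oplus u^\perp$, write

$$E=\begin{pmatrix}a&b^T\\b&G\end{pmatrix},\qquad E':=E-\tfrac12(rv^T+vr^T)=\begin{pmatrix}0&hb^T\\hb&G'\end{pmatrix},\qquad G'=G-\tau bb^T.\tag{4}$$

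**Lemma 3.1** *If $f$ is quadratic, then $x_+=t(cu+b)$ and $E_+=E'$. For general $f$, if $e$ and $\|E\|$ are small, then both $x_+$ and $g_+$ equal $t(cu+b)+O(e^2)$, and $E_+=E'+O(e)$.*

**Proof.** In the quadratic case $x=t(\beta u+b)$. A unit step subtracts $tu$, and an exact line search removes the component along $u$. Since $y=s$ is a nonzero multiple of $u$, (2) becomes (4).

In general, (3) gives $x=t(\beta u+b)+O(e^2)$. Both step rules give $\|x_+\|=O(e)$, so $g_+=x_++O(e^2)$ and $y=s+O(e\|s\|)$. An exact line search gives $u^Tg_+=0$, hence $u^Tx_+=O(e^2)$. The claims follow, because (2) is homogeneous of degree zero in $(s,y)$ and smooth near $y=s$. $\square$

The next lemma is the bounded deterioration argument of [1, 6], for both step rules.

**Lemma 3.2** *Local runs are well defined and satisfy*

$$\|E_k\|_F\le\|E_0\|_F+O(e_0),\quad e_{k+1}\le e_k/8,\quad\sum_k\|r_k\|^2\le K,\quad e_k\le(K/k)^{k/2}e_0.$$

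*If $f$ is quadratic, then $\|E_k\|_F\le\|E_0\|_F$.*

**Proof.** For small $E$ we have $h=\frac12+O(\|r\|)$, and (4) gives

$$\|E'\|_F^2=2h^2\|b\|^2+\|G-\tau bb^T\|_F^2\le\|b\|^2+\|G\|_F^2=\|E\|_F^2-\|r\|^2.$$

This proves the last assertion. By Lemma 3.1, $e_{k+1}/e_k=O(\|r_k\|+e_k)$ and $\|E_{k+1}\|_F\le\|E_k\|_F+O(e_k)$, so the first two inequalities follow by induction. Summing $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|r_k\|^2+O(e_k)$ gives the third. Thus $\sum(e_{k+1}/e_k)^2$ is bounded, and the arithmetic-geometric mean inequality gives the fourth. $\square$

In particular, in a local run $0.45\le h_k\le0.55$ and $\frac12\le t_k/e_k\le2$, and any $k$ of the numbers $\|r_j\|$ have sum $O(\sqrt k)$.

For the SL method on a quadratic no smallness is needed. We use the function $\psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [2].

**Lemma 3.3** *For the SL method on a quadratic, with any positive definite $B_0$, all $B_k$ are positive definite, $B_k$ and $B_k^{-1}$ are bounded, $\sum\|r_k\|^2<\infty$, and the partial sums of $\sum a_k$ are bounded.*

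**Proof.** Here $\theta=\tau=h=1/(1+\beta)$. The Schur complements of the first entries of $B$ and $B_+$ are $I+G-bb^T/\beta$ and $I+G-(h+h^2)bb^T$. Since $h+h^2<1/\beta$, the matrix $B_+$ is positive definite and $\det B_+\ge\beta^{-1}\det B$. Also

$$\operatorname{tr}B_+=\operatorname{tr}B-a-h\|b\|^2.\tag{5}$$

Hence $\psi(B_+)\le\psi(B)-(a-\ln(1+a))-h\|b\|^2$. The sublevel sets of $\psi$ are compact sets of positive definite matrices. This gives the bounds on $B_k^{\pm1}$ and $\sum\|r_k\|^2$. Summing (5) gives the last claim. $\square$

Let $D(E,x)=\det[x,Ex,\dots,E^{n-1}x]$.

**Lemma 3.4** *Consider an exact line search step on a quadratic, with $h\ne0$. Then*

$$D(E_+,x_+)=\frac{\det E_+}{h\det B}\,D(E,x),\tag{6}$$

$$\det E_+=h^2(\det E-a\det G).\tag{7}$$

*If moreover $E$ is nonsingular and $x^TE^{-1}x=0$, then*

$$\det E_+=h^2\beta^2\det E=\tfrac14(1+\theta a)^2\det E.\tag{8}$$

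**Proof.** Column operations give $D(E,u)=\det[u,b,Gb,\dots,G^{n-2}b]$. They also show that this determinant is unchanged when $G$ is replaced by $G-\tau bb^T$. So $D(E_+,u)=h^{n-1}D(E,u)$. Now $x=tBu$, where $B$ commutes with $E$, and $x_+=tb=(t/h)E_+u$. Therefore

$$D(E,x)=t^n\det B\;D(E,u),\qquad D(E_+,x_+)=(t/h)^n\det E_+\;D(E_+,u),$$

and (6) follows.

For (7), take a factor $h$ out of the first row and the first column of $E'$, and use the first row to remove $\tau bb^T$. What remains is $E$ with $a$ replaced by $0$.

Finally, $x=t(u+Eu)$, so $x^TE^{-1}x=0$ means $u^TE^{-1}u=-(2+a)$. By Cramer's rule, $\det G=-(2+a)\det E$. Substituting in (7) gives (8). $\square$

We can now bound the speed of every run on a quadratic.

**Theorem 3.5** *Let $f$ be a strictly convex quadratic, and use exact line searches. Suppose $x_1\neq x_*$, and let $d$ be the dimension of $\mathcal K=\operatorname{span}\{E_1^jx_1:j\ge0\}$.*

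*(a) For the SL method, with any $x_0$ and any positive definite $B_0$, we have $d\ge2$, the run never terminates, and*

$$e_k\ge2^{-k^2/d-O(k)}.$$

*(b) For a local run of any method in $\mathcal S$, the same holds with $O(k^{3/2})$ in place of $O(k)$.*

*The constants may depend on the run. In both cases, if $J_*^{-1}B_0$ has $n$ distinct eigenvalues, then $x_1\ne x_*$ and $d=n$ for almost every $x_0$.*

**Proof.** The vector $x_1$ is a multiple of $E_1u_0$, so $\mathcal K$ lies in the range of the symmetric matrix $E_1$. Hence $E_1$ is nonsingular on $\mathcal K$. With the inverse taken on $\mathcal K$, the number $x_1^TE_1^{-1}x_1$ is a multiple of $u_0^TE_1u_0=0$. This forces $d\ge2$.

By Lemma 3.1, all later steps and updates take place in $\mathcal K$. We restrict all matrices to $\mathcal K$ and apply Lemma 3.4 in dimension $d$.

Suppose that $x_k\ne0$, that $E_k$ is nonsingular, and that $x_k^TE_k^{-1}x_k=0$. By (8), $E_{k+1}$ is nonsingular. Then $x_{k+1}=(t_k/h_k)E_{k+1}u_k\neq0$, and $x_{k+1}^TE_{k+1}^{-1}x_{k+1}=0$ because $u_k^TE_{k+1}u_k=0$. By induction the run never terminates, and

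$$\det E_k=4^{1-k}\det E_1\prod_{j=1}^{k-1}(1+\theta_ja_j)^2.$$

In case (a), $\ln(1+\theta_ja_j)=a_j/2+O(a_j^2)$, so Lemma 3.3 gives $|\det E_k|=4^{-k+O(1)}$. In case (b), Lemma 3.2 gives $|\det E_k|=4^{-k+O(\sqrt k)}$.

The numbers $h_k\det B_k$ are positive and bounded, and $D(E_1,x_1)\ne0$. Multiplying the identities (6), we obtain $|D(E_k,x_k)|\ge2^{-k^2-O(k)}$ in case (a), and the same with $O(k^{3/2})$ in case (b). Since $E_k$ is bounded, $|D(E_k,x_k)|=O(e_k^d)$. This proves (a) and (b).

For the last statement we return to $R^n$. By (6), it suffices that $D(E_0,x_0)\ne0$ and $\det E_1\ne0$. Let $E_0$ have distinct eigenvalues $\mu_i$, and let $\pi_i$ be the squared coordinates of $u_0$ in its eigenbasis. The first condition holds when all $\pi_i>0$. By (7),

$$\det E_1=-h_0^2\sum_{i<j}\pi_i\pi_j(\mu_i-\mu_j)^2\prod_{l\ne i,j}\mu_l.$$

At most one $\mu_l$ vanishes, so the sum is a nonzero homogeneous polynomial in $u_0$. It is therefore nonzero for almost every $x_0$. $\square$

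A dimension-free form of this bound holds for nonquadratic functions.

**Lemma 3.6** *In a local run with exact line searches, if $x_{k+1}\ne0$, then*

$$\rho_{k+1}\ge\big(\tfrac12-O(\|r_k\|+\|r_{k+1}\|)\big)\rho_k-O(e_k).$$

*The term $O(e_k)$ is absent if $f$ is quadratic.*

**Proof.** Since $u^Tg_+=0$, we have $u^TB_+u_+=0$. Together with $B_+u=u+hb+O(e)$, this gives

$$u^Tb_+=-\beta_+u^Tu_+=\beta_+h\,b^Tu_++O(e).$$

Also $b=g_+/t+O(e)$, and $g_+$ is a positive multiple of $B_+u_+$. Hence $b^Tu_+=\rho\beta_+/\|B_+u_+\|+O(e)$. The claim follows from $\rho_+\ge u^Tb_+$. $\square$

**Corollary 3.7** *There is a constant $M$ with the following property. If a local run with exact line searches has $e_{j+1}>Me_j^2$ for even one $j$, then it never terminates, and $e_k\ge2^{-k^2/2-O(k^{3/2})}$ with a constant depending on the run.*

**Proof.** By Lemma 3.1, $e_{k+1}=t_k\rho_k+O(e_k^2)$. So $e_j/\rho_j$ is as small as we please if $M$ is large. Whenever $e_k/\rho_k$ is small, we have $e_{k+1}\ge\rho_ke_k/4>0$, and $\rho_{k+1}\ge\rho_k/4$ by Lemma 3.6. Since $e_{k+1}\le e_k/8$, the ratio $e_k/\rho_k$ at least halves at each step from $j$ on. Lemma 3.6 then gives $\rho_k\ge2^{-k-O(\sqrt k)}$, and we multiply these bounds. $\square$

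## 4 Upper bounds

For $0<\lambda\le1$, a symmetric $E$ and a unit vector $u$, define

$$V(E,u)=\det(\lambda^2I+E^2)\,\|(E-i\lambda I)^{-1}u\|^2=\det(\lambda^2I+G^2+bb^T).$$

The second equality is Cramer's rule for $\lambda^2I+E^2$. Along a local run, $V_j:=V(E_j,u_j)$ therefore satisfies

$$\lambda^{2n-2}\le V_j\le K.\tag{9}$$

For a step of a local run, put

$$\xi=(G'-i\lambda I)^{-1}b,\qquad m=b^T\xi,\qquad q=\|\xi\|^2,\qquad\tilde V=\det(\lambda^2I+G'^2+bb^T).$$

If $\rho>0$, put also $w=(cu+b)/\rho$ and $R=V(E',w)/\tilde V$.

**Lemma 4.1** *If $\rho>0$, then*

$$R\le\frac{1+2q/3}{1+q}\le1.\tag{10}$$

*For exact line searches, $R\le h^2+\lambda^2/\rho^2$. For unit steps with $\rho\ge\lambda$,*

$$R\le(|a|/\rho+\sqrt q)^2+2q.\tag{11}$$

**Proof.** Block elimination gives

$$\det(E'-i\lambda I)=-(i\lambda+h^2m)\det(G'-i\lambda I),$$

$$(E'-i\lambda I)^{-1}(cu+b)=\frac{(hm-c)u+(i\lambda+hc)\xi}{i\lambda+h^2m}.$$

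Since $\tilde V=(1+q)\,|\det(G'-i\lambda I)|^2$, we get

$$R=\frac{|hm-c|^2+(\lambda^2+h^2c^2)q}{\rho^2(1+q)}.$$

The last two claims follow from $|m|^2\le q\|b\|^2$.

For (10) we may assume $b\ne0$. We have $m=p+i\lambda q$ with $p$ real, so $p^2/q+\lambda^2q\le\|b\|^2$. By Cauchy–Schwarz, $(hp-c)^2\le(1+h^2q)(c^2+p^2/q)$. Thus the numerator of $R$ is at most

$$(1+h^2q)(c^2+p^2/q+\lambda^2q)+h^2c^2q\le(1+2h^2q)\rho^2,$$

and $2h^2\le2/3$. $\square$

**Lemma 4.2** *In a local run, suppose that $e_j\le\lambda^4$ and $x_{j+1}\ne0$. Put $\Gamma_j=\exp\big(K(\|r_j\|+\|r_{j+1}\|+\lambda)\big)$, with $K$ large enough and independent of $\lambda$. Then $V_{j+1}\le\Gamma_jV_j$, and*

$$V_{j+1}\le\Gamma_j(\lambda^2+\rho_j^2)\,\|(E_{j+1}-i\lambda I)^{-1}u_{j+1}\|^2\,V_j,\tag{12}$$

$$V_{j+1}\le\Gamma_jR_jV_j\qquad\text{if }\rho_j\ge\lambda^2.\tag{13}$$

**Proof.** For $z\perp u$, the norm of $(G'z,b^Tz)$ is at most $1+|\tau|\|b\|$ times the norm of $(Gz,b^Tz)$. Hence $\tilde V\le(1+|\tau|\|b\|)^{2n-2}V_j$.

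Next, $\det(\lambda^2I+E^2)$ and $V(E,u)$ are the products of the squared nonzero singular values of $\binom{\lambda I}{E}$ and $\binom{\lambda I}{E}(I-uu^T)$, respectively. All these singular values are at least $\lambda$. So a change of size $O(\lambda^2)$ in $E$ and $u$ changes the logarithms of both products by $O(\lambda)$.

Fischer's inequality gives

$$\det(\lambda^2I+E'^2)\le(\lambda^2+h^2\|b\|^2)\det(\lambda^2I+G'^2+h^2bb^T)\le(\lambda^2+\rho^2)\tilde V.$$

Since $E_+=E'+O(\lambda^4)$, this proves (12).

Now let $\rho\ge\lambda^2$ and $\hat g=g_+/\|g_+\|=B_+u_+/\|B_+u_+\|$. By Lemma 3.1, $\hat g=w+O(\lambda^2)$. So $V(E_+,\hat g)\le\exp(O(\lambda))R\tilde V$.

It remains to replace $\hat g$ by $u_+$. Put $S=(E_+-i\lambda I)^{-1}$. Since $u_+=B_+u_+-E_+u_+$ and $\|SE_+\|\le1$,

$$\|Su_+\|\le(1+\|r_+\|)\|S\hat g\|+1.$$

Also $1=\hat g^T(E_+-i\lambda I)S\hat g\le(\|E_+\hat g\|+\lambda)\|S\hat g\|$, and $E_+\hat g=B_+r_+/\|B_+u_+\|$. Therefore $\|Su_+\|\le(1+O(\|r_+\|+\lambda))\|S\hat g\|$, which proves (13).

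The bound $V_{j+1}\le\Gamma_jV_j$ follows from (13) and (10) if $\rho\ge\lambda^2$. Otherwise it follows from (12) and $\|S\|\le1/\lambda$, after enlarging $K$. $\square$

We now count the steps that reduce the error only a little. Let $k$ be large. By Lemma 3.2 there is $k_0=O(k/\ln k)$ such that $e_j\le2^{-8k}$ for all $j\ge k_0$ in every local run.

**Lemma 4.3** *Consider a local run with $x_k\ne0$. For $0\le\ell\le k$, let $N(\ell)$ be the number of $j\in[k_0,k)$ with $\rho_j\ge2^{-\ell}$. Then*

$$N(\ell)\le A_n\ell+O(\sqrt k),$$

*where $A_n=n-1$ for exact line searches, and $A_n=\gamma n^2$ for unit steps, with an absolute constant $\gamma\ge1$.*

**Proof.** Take $\lambda=2^{-\ell}/k$, and consider only steps $j\in[k_0,k)$. Lemma 4.2 applies to all of them, and $\sum\ln\Gamma_j=O(\sqrt k)$. By (9), the nonnegative *drops* $\ln(\Gamma_jV_j/V_{j+1})$ have sum at most

$$(n-1)\ell\ln4+O(\sqrt k).\tag{14}$$

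Every step counted by $N(\ell)$ has $\rho_j\ge k\lambda$. For exact line searches, such a step has drop at least $\ln4-O(\|r_j\|+k^{-2})$, by (13) and Lemma 4.1. This proves the first case.

For unit steps, let $\delta=1/100$. Call a step *quiet* if $\rho\ge\lambda$, $\|b\|\le\delta\rho$ and $q\le\delta^2$. We establish three facts.

*(i) A step with $\rho\ge\lambda$ that is not quiet has drop at least an absolute constant $\gamma_0\in(0,1)$.*

If $q\ge\delta^6$, use (10). Otherwise $\|b\|>\delta\rho$, and (11) gives $R\le1-\delta^2+2\delta^3+3\delta^6<1$.

*(ii) A string of consecutive quiet steps has length at most $n+1$, and $\rho_j$ decreases along it.*

Consider two consecutive quiet steps. As in the proof of Lemma 4.2, $u_+=w+O(\|r_+\|+\lambda^2)$, so $\|u_+-w\|\le\delta$. Hence $|u^Tu_+|\ge1-2\delta$ and $|b^Tu_+|\le2\delta\|b\|$. It follows that

$$(1-4\delta)\rho_+\le|u^Tr_+|=|h\,b^Tu_+|+O(\lambda^4)\le2\delta\|b\|+O(\lambda^4).$$

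Thus $\lambda\le\rho_+\le3\delta\|b\|\le3\delta^2\rho$.

Moreover $\|E_+w\|\le\|E_+\hat g\|+O(\lambda^2)\le2\rho_+$. Since $E_+u=hb+O(\lambda^4)$ and $\rho w=au+b$,

$$\|(E_++haI)b\|=\rho\|E_+w\|+O(\lambda^4)\le7\delta\rho\|b\|.$$

So $E_+$ has an eigenvalue within $7\delta\rho$ of $-ha$.

Let $j_2$ be the last step of the string, and let $j<j_2$ belong to the string. Each quiet step changes $E$ by at most $2\rho$ in norm, so $\|E_{j_2}-E_{j+1}\|\le\delta\rho_j$. By Weyl's inequality, $E_{j_2}$ has an eigenvalue with modulus in $[\rho_j/4,\rho_j]$. These intervals are disjoint, so there are at most $n$ such $j$.

*(iii) If step $j$ is quiet, $\rho_j\ge10\lambda$ and $\rho_{j-1}<\lambda$, then step $j-1$ has drop at least $1$.*

At step $j$, put $\sigma=1+\tau m$. Then $(G-i\lambda I)\xi=\sigma b$, so

$$(E-i\lambda I)(\sigma u-\xi)=\big(\sigma(a-i\lambda)-m\big)u.$$

Here $\|\xi\|\le\delta$, $|m|\le\delta^2\rho$, $|\sigma-1|\le\delta$ and $|a|\ge(1-\delta)\rho$. Hence $\|(E_j-i\lambda I)^{-1}u_j\|\le2/\rho_j$. Now (12) gives $V_j\le0.08\,\Gamma_{j-1}V_{j-1}$.

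To finish, take $k\ge10$. A counted step that is not quiet has drop at least $\gamma_0$. A counted step that is quiet lies in a maximal string of at most $n+1$ quiet steps, whose first step has $\rho\ge10\lambda$. Unless that string starts at $k_0$, the step before it has drop at least $\gamma_0$, by (i) or (iii). So if $P$ steps have drop at least $\gamma_0$, then $N(\ell)\le(n+2)(P+1)$. Finally, $\gamma_0P$ is at most (14). $\square$

**Theorem 4.4** *Every local run of a method in $\mathcal S$ satisfies*

$$e_k\le2^{-k^2/(2A_n)+O(k^2/\ln k)}\,e_0.$$

**Proof.** We may assume $x_k\ne0$. For $k_0\le j<k$, Lemma 3.1 gives $e_{j+1}/e_j\le K\max\{\rho_j,2^{-k}\}$. Therefore

$$\log_2\frac{e_0}{e_k}\ge\sum_{j=k_0}^{k-1}\min\Big\{k,\log_2\frac1{\rho_j}\Big\}-O(k)=\int_0^k\big(k-k_0-N(\ell)\big)\,d\ell-O(k).$$

The integrand is nonnegative, so by Lemma 4.3 the integral is at least $(k-k_0-O(\sqrt k))^2/(2A_n)$. $\square$

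For exact line searches on a quadratic, this proof does not need $E_j$ to be small. It needs only that $B_j^{\pm1}$ are bounded and that the $\|r_j\|$ are small and square summable. By Lemma 3.3, it applies on $\mathcal K$ to the tail of every run in Theorem 3.5(a). Each such run thus satisfies

$$2^{-k^2/d-O(k)}\le e_k\le2^{-k^2/(2d-2)+o(k^2)}.\tag{15}$$

## 5 Examples

We give two constructions. The first is an asymptotically self-similar run that attains the lower bound in (15). The second shows that Theorem 4.4 has the right constant for exact line searches.

For a symmetric $A$ and a unit vector $z$, let $p(A,z)=Az$ for unit steps, and $p(A,z)=Az-(z^TAz)z$ for exact line searches. To leading order, one step of the algorithm is the map

$$T(A,z)=\Big(A-\tfrac12(Azz^T+zz^TA),\ \frac{p(A,z)}{\|p(A,z)\|}\Big).$$

**Lemma 5.1** *Let $d$ be even, $2\le d\le n$, and $\kappa=4^{-1/d}$. There are $A_*$, $z_*$ and an orthogonal $Q$ such that, for both step rules, $\|p(A_*,z_*)\|=1$ and*

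$$T(A_*,z_*)=(\kappa QA_*Q^T,Qz_*).$$

*If $d=n$, then $D(A_*,z_*)\ne0$.*

**Proof.** It suffices to treat $d=n$, since $A_*$ and $z_*$ can be padded with zeros. Let $l=d/2$ and $\omega=\kappa^2$, so that $\omega^l=1/4$. Let $L$ be the $l\times l$ lower bidiagonal matrix with

$$L_{jj}=\omega^{j-1},\qquad L_{j+1,j}=\big(\omega^{2j-1}-\omega^{l+j-1}\big)^{1/2}.$$

Let $\iota$ be the first coordinate vector of $R^l$, and put

$$A_*=\begin{pmatrix}0&L\\L^T&0\end{pmatrix},\qquad z_*=\binom{\iota}{0}.$$

Interleaving the two halves of the coordinates makes $A_*$ tridiagonal with nonzero off-diagonal entries. So $D(A_*,z_*)\ne0$.

We have $p(A_*,z_*)=\binom0\iota$. The map $T$ replaces $L$ by the matrix $\hat L$ whose $(1,1)$ entry is $1/2$ and whose other entries are those of $L$. We claim that

$$\hat L^T\hat L=\omega LL^T,$$

a relation of the kind used in Rutishauser's qd algorithm. Both sides are symmetric and tridiagonal. Their $(j,j+1)$ entries equal $\omega^jL_{j+1,j}$. Their $(1,1)$ entries are $\frac14+\omega-\omega^l$ and $\omega$, which agree. For $j\ge2$, both $(j,j)$ entries equal $\omega^{2j-2}+\omega^{2j-1}-\omega^{l+j-1}$.

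Hence $U=(\kappa L)^{-1}\hat L^T$ is orthogonal, and $Q=\begin{pmatrix}0&U^T\\I&0\end{pmatrix}$ has the required properties. $\square$

**Theorem 5.2** *Fix any $f$ satisfying the assumptions of Section 2, any method in $\mathcal S$, either step rule, and an even $d$ with $2\le d\le n$. For every sufficiently small $\eta>0$ there is a run with $e_0=\eta^2$, $\|E_0\|=O(\eta)$ and*

$$e_{k+1}/e_k=(1+o(1))\,\eta\,4^{-k/d}\qquad(k\to\infty).$$

*This run has $e_k=2^{-k^2/d+O(k)}$, with a constant depending on $\eta$, and so has R-order one.*

**Proof.** We use the Lyapunov–Perron method. Put $\eta_k=\eta\kappa^k$ and write

$$E_k=\eta_kQ^kA_kQ^{-k},\qquad x_k=e_kQ^k\bar z_k.$$

Let $\zeta_k$ represent $(A_k,\bar z_k)$ in smooth local coordinates centred at $(A_*,z_*)$.

Suppose that $\zeta_k$ is small and $0<e_k\le\eta_k^2$. Then $u_k$ and $v_k$ both equal $Q^k\bar z_k+O(\eta_k)$, and Lemma 3.1 gives

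$$e_{k+1}/e_k=\eta_k\big(1+O(\|\zeta_k\|+\eta_k)\big),\qquad\zeta_{k+1}=\Phi(\zeta_k)+O(\eta_k).\tag{16}$$

Here $\Phi$ is $T$ followed by $(A,z)\mapsto(\kappa^{-1}Q^TAQ,Q^Tz)$. In particular $0<e_{k+1}\le\eta_{k+1}^2$. By Lemma 5.1, $\Phi$ is smooth near $0$ and $\Phi(0)=0$. With $\Lambda=\Phi'(0)$, the step becomes

$$\zeta_{k+1}=\Lambda\zeta_k+Y_k(\zeta_k,e_k),\qquad\|Y_k\|\le K(\|\zeta_k\|^2+\eta\kappa^k).\tag{17}$$

Each $Y_k$ is continuous, since a step depends continuously on $(x_k,B_k)$.

Choose $\nu\in(\kappa,1)$ that is not the modulus of an eigenvalue of $\Lambda$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\nu$. Let $X$ be the set of sequences with $\|\zeta_k\|\le\sqrt\eta\,\nu^k$ for all $k$.

Given $\zeta\in X$, set $e_0=\eta^2$. Recursively, let $e_{k+1}$ be the norm of the iterate produced by step $k$ from the data $(\zeta_k,e_k)$. Then $0<e_k\le\eta_k^2$, and $Y_k=Y_k(\zeta_k,e_k)$ has norm at most $2K\eta\nu^k$. Define

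$$(\Psi\zeta)_k=\sum_{j<k}\Lambda^{k-1-j}\Pi_-Y_j-\sum_{j\ge k}\Lambda^{k-1-j}\Pi_+Y_j,$$

where negative powers are taken on the range of $\Pi_+$.

Both sums are dominated by geometric series, and $\|(\Psi\zeta)_k\|=O(\eta\nu^k)$. So $\Psi$ maps $X$ into itself when $\eta$ is small. In the product topology, $X$ is compact and convex and $\Psi$ is continuous. By the Schauder–Tychonoff theorem, $\Psi$ has a fixed point. It satisfies (17), so it describes a run of the algorithm, and (16) gives the rate. $\square$

If $f$ is quadratic and $d=n$, this run has $D(A_k,\bar z_k)\to D(A_*,z_*)\ne0$, so its Krylov dimension is $n$. Thus the constant $1/d$ in Theorem 3.5 cannot be improved for even $d$.

In the second construction, $n-2$ eigenvalues of $E_0$ are almost invisible at first and come into play one at a time. Each of them resets $\rho_k$ to a constant size.

**Lemma 5.3** *Let $f$ be quadratic, and use any method in $\mathcal S$ with exact line searches. There is $\rho_*>0$, depending only on $n$ and $\Delta$, such that for every integer $H\ge1$ some local run satisfies*

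$$\rho_0,\ \rho_H,\ \rho_{2H},\ \dots,\ \rho_{(n-2)H}\ \ge\ \rho_*.$$

**Proof.** Superscripts denote coordinates of vectors and rows of matrices. Let $E_0=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_i=200^{i-n}\Delta/2$. Choose $\delta>0$ with $2n\delta^2<1$ and $(\sqrt{2\delta}+\delta)\Delta\le\mu_1/1000$.

For $\sigma\in[0,2\delta]^{n-2}$, choose $x_0$ so that $u_0$ is a positive multiple of $(1,1,\sigma_3,\dots,\sigma_n)$ and $e_0=\varepsilon$. Then $u_0^{(1)}=u_0^{(2)}>1/2$, so $\rho_0\ge(\mu_2-\mu_1)/3$. This settles $n=2$, so let $n\ge3$.

By Theorem 3.5 none of these runs terminates. Hence each $u_j$ is continuous in $\sigma$. For $3\le i\le n$, put $k_i=(i-2)H$ and

$$\varphi_i(\sigma)=\max_{0\le j\le k_i}|u_j^{(i)}|-\delta.$$

If $\sigma_i=0$, then $u_j^{(i)}=0$ for all $j$, and $\varphi_i<0$. If $\sigma_i=2\delta$, then $u_0^{(i)}>\delta$, and $\varphi_i>0$. By the Poincaré–Miranda theorem, all the $\varphi_i$ vanish at some $\sigma$. Fix this $\sigma$.

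We prove by induction on $j$ that

$$\|(E_j-E_0)^{(i)}\|\le\tfrac14\mu_i|u_j^{(i)}|\qquad\text{whenever }i\ge3\text{ and }j\le k_i.\tag{18}$$

This is clear for $j=0$. Assume it for some $j\le k_n$.

First we bound $r_j$. Let $l\ge3$ be the least index with $j\le k_l$, and let $\hat E=\operatorname{diag}(0,\dots,0,\mu_l,\dots,\mu_n)$. For $i\ge l$ we have $|u_j^{(i)}|\le\delta$, and so $(E_j)_{ii}\ge(1-\delta)\mu_i$. Since $\|E_j\|_F\le\|E_0\|_F\le\Delta$,

$$\|E_j-\hat E\|_F^2\le\sum_{i<l}\mu_i^2+2\delta\Delta^2,\qquad\|\hat Eu_j\|\le\delta\Delta.$$

Consequently $\|r_j\|\le\mu_l/199+\mu_1/1000\le\mu_l/100$.

Now let $i\ge l$. By (18), $|r_j^{(i)}|$ lies between $\frac34\mu_i|u_j^{(i)}|$ and $\frac54\mu_i|u_j^{(i)}|$. Since $b=r-au$ and $|a_j|\le\mu_i/100$,

$$\tfrac12\mu_i|u_j^{(i)}|\le|b_j^{(i)}|\le2\mu_i|u_j^{(i)}|.\tag{19}$$

As $\Delta$ is small, $\|v_j\|\le1.1$ and $|v_j^{(i)}|\le2|u_j^{(i)}|$. By (4), the update changes row $i$ by at most $\frac34\mu_i|u_j^{(i)}|$. Thus

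$$\|(E_{j+1}-E_0)^{(i)}\|\le\mu_i|u_j^{(i)}|.\tag{20}$$

Take the $i$th coordinate of $B_{j+1}u_{j+1}=\|B_{j+1}u_{j+1}\|\,b_j/\|b_j\|$. Using (19), (20), $\|b_j\|\le\mu_i/100$ and $\|B_{j+1}u_{j+1}\|\ge\frac12$, we get

$$(1+\mu_i)|u_{j+1}^{(i)}|\ge(25-\mu_i)|u_j^{(i)}|.$$

So $|u_{j+1}^{(i)}|\ge4|u_j^{(i)}|$. Together with (20), this gives (18) for $j+1$.

We have also shown that $|u_j^{(i)}|$ is nondecreasing for $j\le k_i$. Since $\varphi_i=0$, it equals $\delta$ at $j=k_i$. By (19), $\rho_{k_i}\ge\mu_i\delta/2$. $\square$

We can now determine the worst-case rate. Let $W_k$ be the supremum of $e_k/e_0$ over all local runs.

**Theorem 5.4** *Fix any $f$ satisfying the assumptions of Section 2 and any method in $\mathcal S$.*

*(a) With exact line searches,*

$$\lim_{k\to\infty}\frac{\log_2W_k}{k^2}=-\frac1{2n-2}.$$

*(b) With unit steps, and with the absolute constant $\gamma$ of Lemma 4.3,*

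$$-\frac1{2\lfloor n/2\rfloor}\le\liminf_{k\to\infty}\frac{\log_2W_k}{k^2}\le\limsup_{k\to\infty}\frac{\log_2W_k}{k^2}\le-\frac1{2\gamma n^2}.$$

**Proof.** The upper bounds are Theorem 4.4. The lower bound in (b) is Theorem 5.2 with $d=2\lfloor n/2\rfloor$.

For the lower bound in (a), first let $f$ be quadratic. Take the run of Lemma 5.3 with $H=\lceil k/(n-1)\rceil$. By Lemma 3.6,

$$\rho_{iH+j}\ge\rho_*2^{-j-O(\sqrt H)}\qquad(0\le i\le n-2,\ 0\le j<H).$$

Since $e_{j+1}\ge\rho_je_j/2$,

$$\frac{e_k}{e_0}\ge\frac{e_{(n-1)H}}{e_0}\ge2^{-(n-1)H^2/2-O(H^{3/2})}=2^{-k^2/(2n-2)-O(k^{3/2})},$$

where the constants now depend also on $\Delta$.

For general $f$, keep $k$, $B_0$ and the direction of $x_0$ fixed, and let $e_0\to0$. The quadratic run does not terminate, so by Lemma 3.1 the ratio $e_k/e_0$ tends to its value for the quadratic. Hence the same lower bound holds for $W_k$. $\square$

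## 6 Conclusions

The local superlinear convergence of the symmetrized $\theta$-bounded updates can be sharpened to a rate $2^{-\Theta(k^2)}$ in each dimension $n\ge2$. It cannot be sharpened to any R-order above one. Neither a choice of bounded sequence $\{\theta_k\}$, nor extra smoothness, nor an exact line search changes this.

With exact line searches, reducing the error by a factor $2^{-P}$ takes $(1+o(1))\sqrt{2(n-1)P}$ steps in the worst local case, as $P\to\infty$. On a strictly convex quadratic with generic data, the update (1) needs at least $(1-o(1))\sqrt{nP}$ steps. BFGS, which uses the same two rank-one matrices, needs at most $n$.

Three questions are not settled here. We do not know whether the constant $1/d$ in Theorem 3.5 is attained for odd $d$. For unit steps, Theorem 5.4(b) places the constant in the exponent only between orders $1/n^2$ and $1/n$. Finally, our unit-step lower bound uses specially chosen starts, and we do not know whether a bound like that of Theorem 3.5 holds for almost every start.
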